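# Exact Private Bayesian Bootstrap via Tilting

Claude

*Autonomous unpublished manuscript*

## Abstract

Private versions of the bootstrap add noise to estimates or gradients, and so they report something other than the distribution the analyst wanted. We show that, for smooth convex losses, the Bayesian bootstrap needs no added noise. One runs the ordinary Bayesian bootstrap, puts each fit through a randomized check, and publishes the draws unchanged if all of them pass. This is differentially private for every data set, and on regular i.i.d. data the check passes with probability tending to one. We also determine how many exact draws can be published. In fixed dimension the answer is $(1+o(1))\mu^2n/\Delta^2$, where $\mu$ is the Gaussian privacy parameter of the budget and $\Delta$ is the diameter of the standardized influence function. No private mechanism can publish more. In dimension $d=o(n/\log^4n)$ the answer is of order $n/d$. The published draws form a reusable posterior sampler whose error in fixed dimension is of order $n^{-1/2}$, the best that privacy permits. The proof hides a record by exponentially tilting the weights of all the others so that the minimizer stays in place.

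## 1 Introduction

The Bayesian bootstrap quantifies uncertainty about a loss-based decision rule without a likelihood (Rubin 1981; Newton and Raftery 1994; Lyddon et al. 2019). Each posterior draw minimizes the empirical risk under fresh Dirichlet weights. When the records are sensitive, the draws must also satisfy differential privacy (DP). This work asks how much of the posterior has to be given up for that purpose.

Earlier work falls into two branches. The first privatizes resampling by adding noise, whether to the replicates (Wang et al. 2025; Dette and Graw 2025), within disjoint subsets (Chadha et al. 2024), or to the estimate and one resampling quantile (Pandey et al. 2026). Such noise can be negligible to first order, as Smith (2011) showed for point estimation, but the output is no longer a sample from the bootstrap. The second branch observes that sampling from a likelihood-based or Gibbs posterior can be private by itself (Wang et al. 2015; Geumlek et al. 2017; Gopi et al. 2022; Maciazek 2026; Zhou and Liu 2026). Under strong convexity, the bound of Gopi et al. already allows order $n$ Gibbs draws. These results use the explicit form of the posterior, and such a posterior generally has the wrong spread when the model is misspecified.

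Sohn and Ročková (2026) take up the Bayesian bootstrap directly. Their private generative Bayesian bootstrap (PGBB) gives one weight to each of $S$ blocks and trains a generator with Gaussian gradient noise. They bound its distortion by a blocking term of order $S^{-1/2}$ and a training error, and they identify a tension between privacy and posterior fidelity. They also use the randomness of the Dirichlet weights to reduce the noise. That observation is our starting point.

We show that the weights can replace the noise altogether. The effect of one record on a fit is of order $1/n$, whereas the weights of the other records move the fit by order $n^{-1/2}$. This suggests that order $n$ draws are safe. A Bernstein–von Mises theorem cannot prove it, because the Gaussian approximation error of one draw is as large as the effect to be bounded. Moreover, the randomness that hides a record is generated by the confidential data and enters through an implicit equation.

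Our proof compares the two posteriors through an exact change of variables on the weights. It remains valid for perturbations of the loss far larger than one record, and of either sign. Since the transported measure always has mass at most one, the privacy loss of a single record must be small. This yields the sharp variance with no explicit factor of the dimension.

Several ingredients have precedents. Blocki et al. (2012) showed that a Gaussian random projection of well-conditioned data is private, and Sheffet (2017) publishes such a projection unaltered after a private eigenvalue test. Our check likewise follows the propose-test-release idea of Dwork and Lei (2009). Holding the minimizer fixed while changing the randomness, at the price of a Hessian determinant, comes from objective perturbation (Chaudhuri et al. 2011; Kifer et al. 2012). Exponential tilting of resampling weights goes back to Efron (1981).

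This work makes three contributions. First, Section 2 gives a finite-sample DP guarantee for unperturbed Bayesian bootstrap draws. To our knowledge it is the first for general smooth convex losses. Second, Section 3 determines how many exact draws any private mechanism can release, with the sharp constant in fixed dimension and the sharp order up to nearly linear dimension. Third, Section 4 obtains a private posterior sampler of optimal accuracy. All proofs are in the Supplementary Material (SM).

## 2 Private Bayesian Bootstrap without Noise

### 2.1 Differential Privacy

Two data sets in $\mathcal X^n$ are neighbors if they differ in one record.

**Definition 2.1** (Dwork et al. 2006). A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $P(\mathcal M(\mathbf X)\in E)\le e^\epsilon P(\mathcal M(\mathbf X')\in E)+\delta$ for all neighbors $\mathbf X,\mathbf X'$ and all measurable $E$.

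For the pair $N(0,1)$ and $N(\mu,1)$, the smallest valid $\delta$ is attained by a half-line $E$ and equals
$$\delta_\mu(\epsilon)=\Phi(\mu/2-\epsilon/\mu)-e^\epsilon\Phi(-\mu/2-\epsilon/\mu)$$
(Dong et al. 2022). This increases strictly from 0 to 1 in $\mu$. We write $\mu_\star$ for the solution of $\delta_{\mu}(\epsilon)=\delta$.

### 2.2 Bayesian Bootstrap

Let $\Theta\subset\mathbb R^d$ be open and convex, and let $l(\theta,x)$ be a loss with gradient $g(\theta,x)$ and Hessian $h(\theta,x)$ in $\theta$. For independent standard exponential weights $\mathbf w=(w_1,\dots,w_n)$, set
$$\theta^\star(\mathbf w)=\arg\min_{\theta\in\Theta}\sum_{i=1}^nw_i\,l(\theta,X_i).$$
The normalized weights are $\mathrm{Dirichlet}(\mathbf 1_n)$, so the law $\Pi_{\mathbf X}$ of $\theta^\star(\mathbf w)$ given the data is the Bayesian bootstrap posterior. If there is no unique minimizer, any convention may be used.

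Privacy requires a condition on the loss only.

**(A1)** The loss is twice continuously differentiable in $\theta$. There are $B\ge1$ and matrices $A(x)$ with $\operatorname{Tr}A(x)\le B^2$ such that, for all $x,\theta,\theta'$,
$$\|g(\theta,x)\|\le B,\qquad 0\preceq h(\theta,x)\preceq A(x),\qquad h(\theta,x)-h(\theta',x)\preceq B\|\theta-\theta'\|A(x).$$

The assumptions of Sohn and Ročková (2026, Section 3) imply (A1) on the interior of their parameter set. It also holds for logistic, pseudo-Huber and Gaussian-smoothed quantile regression with covariates $\|z\|=O(\sqrt d)$. There $A(x)$ is a multiple of $zz^\top$ and $B^2=O(d)$.

### 2.3 Checked Release

Some safeguard is necessary. If all records but one coincide, the draws expose the exception (Sohn and Ročková 2026, Section 2.3). We therefore check at each fit that the scores are well spread. Write $\|v\|_M^2=v^\top Mv$ and define
$$V=\sum_iw_i\,g(\theta,X_i)g(\theta,X_i)^\top,\qquad H=\sum_iw_i\,h(\theta,X_i),\qquad \bar A=\sum_iw_iA(X_i),$$
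$$D=\sup_{x,x'\in\mathcal X}\|g(\theta,x)-g(\theta,x')\|^2_{V^{-1}}.$$
For public numbers $K\ge1$ and $\Delta>0$, let
$$\Gamma(\mathbf w,\theta)=\max\Big\{\frac{nD}{\Delta^2},\ \frac{n}{K\lambda_{\min}(V)},\ \frac{n}{K\lambda_{\min}(H)},\ \frac{\lambda_{\max}(\bar A)}{Kn},\ \frac{1}{KB\operatorname{dist}(\theta,\Theta^c)}\Big\}.$$
Put $\Gamma(\mathbf w)=\Gamma(\mathbf w,\theta^\star(\mathbf w))$, with $\Gamma(\mathbf w)=\infty$ if there is no unique minimizer. For a further parameter $L$, set
$$\tau=\frac{B^2}{n},\qquad \eta=L\tau^{1/4},\qquad \chi(u)=\frac1{1+\exp\{L(u-1-\eta)/\eta\}}.$$
Thus $\chi(u)\ge1-e^{-L}$ for $u\le1$, and $\chi(u)\le e^{-L}$ for $u\ge1+2\eta$.

**Algorithm 1.**

1. Independently for $k=1,\dots,m$, draw secret weights $\mathbf w^{(k)}$, compute $\theta^\star(\mathbf w^{(k)})$, and accept it with probability $\chi(\Gamma(\mathbf w^{(k)}))$.
2. If all $m$ fits are accepted, publish them unchanged. Otherwise publish $\perp$.

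The check needs no extra fits. With $\Delta^2=4KB^2$ the first entry of $\Gamma$ is redundant, so the supremum defining $D$ need not be computed.

### 2.4 Certified Privacy

**Theorem 2.1.** *Assume (A1), $n\ge3$, $L\ge4\log n$ and $\Delta^2\ge B^2/K$. There are $c,C>0$, depending only on $K$, such that the following holds whenever $\eta\le c$. Put*
$$\mu^2=\frac{m\Delta^2}{n}\Big\{1+C\sqrt{\eta+\min(1,L/m)}\Big\},\qquad \beta=Cmne^{-L}.$$

*(i) For every $\epsilon\ge0$, Algorithm 1 is $\big(\epsilon,\ \delta_\mu(\epsilon)+C(1+\mu^2)\sqrt{L\tau}+e^\epsilon\beta\big)$-DP.*

*(ii) For every $\delta\in[e^{-L},1)$, it is $(\epsilon,\delta+e^\epsilon\beta)$-DP with $\epsilon=\mu^2/2+\mu\sqrt{2\log(1/\delta)}+C\eta^2$.*

The theorem assumes nothing about the data, and the dimension does not appear explicitly. Part (i) says that many exact draws cost essentially as much as one Gaussian mechanism with parameter $\Delta\sqrt{m/n}$. Part (ii) handles very small $\delta$. For $\epsilon\le1$ and $\delta\le1/2$, take $\Delta^2=4KB^2$ and let $L$ be a large multiple of $\log(mn/\delta)$. Then $(\epsilon,\delta)$-DP holds as soon as
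$$n\gtrsim B^2\,\frac{m\log(1/\delta)+\log^4(mn/\delta)}{\epsilon^2}.$$

## 3 The Number of Exact Draws

We now ask whether the check passes, and whether another mechanism could publish more. Let $X_1,\dots,X_n$ be i.i.d. from $F$. The loss, $F$ and $d$ may depend on $n$, while $K_0\ge1$ below is fixed.

**(A2)** The ball $\mathcal N=\{\|\theta-\theta_\infty\|\le1/K_0\}$ lies in $\Theta$, and $\mathbb E\,g(\theta_\infty,X)=0$. The matrices $\Sigma_\infty=\operatorname{Cov}g(\theta_\infty,X)$ and $H_\infty=\mathbb E\,h(\theta_\infty,X)$ have all eigenvalues at least $1/K_0$. The map $\theta\mapsto\mathbb E\,h(\theta,X)$ is $K_0$-Lipschitz on $\mathcal N$ in operator norm.

**(A3)** For every unit vector $v$ and every $\theta\in\mathcal N$, $\ \mathbb E\exp\big[\{(v^\top g(\theta,X))^2+v^\top A(X)v\}/K_0\big]\le2$.

**(A4)** $B^2\le K_0d$ and $d\log^4n=o(n)$.

For a fixed problem satisfying (A1), these only require an interior population minimizer with $\Sigma_\infty$ and $H_\infty$ nonsingular. In the regression examples, (A3) and the Lipschitz condition hold for sub-Gaussian covariates. No model needs to be correct.

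**Definition 3.1.** Fix $\epsilon>0$ and $\delta\in(0,1)$. A sequence $m_n$ is *releasable* if there are $(\epsilon,\delta)$-DP mechanisms $\mathcal M_n$ such that
$$\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(\mathcal M_n(\mathbf X)\mid\mathbf X),\ \Pi_{\mathbf X}^{\otimes m_n}\big)\to0 .$$

The mechanisms in this definition are arbitrary and may depend on $F$.

**Theorem 3.1.** *Assume (A1–4).*

*(a) Suppose that $d$, $l$ and $F$ are fixed. Let*
$$\Delta_F=\sup_{x,x'}\|g(\theta_\infty,x)-g(\theta_\infty,x')\|_{\Sigma_\infty^{-1}},$$
*and suppose that this is also the essential supremum under $F\otimes F$. Then $m_n$ is releasable if*
$$\limsup\frac{m_n}{n}<\frac{\mu_\star^2}{\Delta_F^2},$$
*and it is not releasable if the strict inequality is reversed.*

*(b) In general, $m_n$ is releasable if $\limsup m_nd/n<\mu_\star^2/(4K_0^2)$, and it is not releasable if $\limsup m_nd/n>\mu_\star^2/2$.*

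*In both parts the release is achieved by Algorithm 1, which returns $\perp$ with probability $O(n^{-4})$.*

The condition on the supremum holds if $F$ has full support and $g$ is continuous in $x$. The number $\Delta_F$ is the diameter of the influence function in the metric of the sandwich covariance. For example, for a Bernoulli mean $p$ the limit is $\mu_\star^2np(1-p)$ draws. Part (b) says that $n$ records support order $n$ exact posterior coordinates, however these are divided between dimension and number of draws.

**Remark 3.1.** If $\delta=n^{-a}$ for a fixed $a>0$, the same proof with Theorem 2.1(ii) releases $(1-o(1))\epsilon^2n/\{2\Delta_F^2\log(1/\delta)\}$ draws in case (a). We claim the converse only for fixed $\delta$.

Because Theorem 2.1 allows $B$ to grow, it also applies to unbounded scores, such as least squares on a bounded parameter set.

**Corollary 3.1.** *Let $d$, $l$ and $F$ be fixed. Suppose that (A1) holds with $B$ replaced by a function $B(x)\ge1$, where $\mathbb E\,B(X)^p<\infty$ for some $p>2$. Suppose that $\mathbb E\,g(\theta_\infty,X)=0$ at some $\theta_\infty\in\Theta$, with $\Sigma_\infty$ and $H_\infty$ nonsingular. Then $m_n=\lfloor n^{1-2/p}\rfloor$ is releasable.*

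## 4 Posterior Analysis of the Released Draws

By Theorem 3.1, any statistic of the released draws has the same law as its non-private version, up to $O(n^{-4})$ in total variation. In particular, credible intervals keep the coverage and length of those based on $m$ ordinary Bayesian bootstrap draws.

A generative method aims at a sampler that can be used without limit. Resampling the released draws gives one, and its accuracy cannot be improved. Let $d_H$ denote the largest difference between the probabilities that two laws give to a half-space. It controls the posterior distribution functions of all contrasts at once.

**Corollary 4.1.** *Let $d$, $l$, $F$, $\epsilon$ and $\delta$ be fixed, and assume (A1–4). There is an $(\epsilon,\delta)$-DP mechanism whose output is a law $\hat\Pi$ with $d_H(\hat\Pi,\Pi_{\mathbf X})=O_P(n^{-1/2})$. No $(\epsilon,\delta)$-DP mechanism attains $o_P(n^{-1/2})$.*

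Thus the blocking and training errors in the analysis of PGBB are not a necessary price of privacy.

**Remark 4.1.** Blocking can remove the protection that Theorem 2.1 relies on. For a mean in $\mathbb R^d$ and a fixed partition into $S\le d$ blocks, every blocked draw lies in the affine hull of the block means. Moving one record in a direction transverse to that hull makes the two blocked posteriors mutually singular.

## 5 Discussion

For smooth convex losses, the ordinary Bayesian bootstrap can be published exactly under DP, and the constraint imposed by privacy is a sharp limit on the number of draws. Finitely many decision rules with shared weights are covered by stacking their parameters and adding their losses, provided the stacked problem satisfies the assumptions.

The results have limits. Smoothness is essential to the argument, since a Bayesian bootstrap draw of a median is one of the records. The guarantee is for exact minimizers in real arithmetic. We have not optimized the constants in Theorem 2.1 or the factor $\log^4n$, and we report no experiments, so practical use would need explicit numerical bounds. Nonconvex losses and continuous families of rules remain open.

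---

# Supplementary Material (SM)

## S1 Proof of Theorem 2.1

### S1.1 Common Notation and Lemmas

In this section, $C$ and the constants in $O(\cdot)$ depend only on $K$, and $\eta$ is as small as needed in terms of $K$. Put $\kappa=\Delta^2/n$ and $T=\sqrt{L/\tau}$. We use repeatedly that
$$\tau\le K\kappa,\qquad L^2\tau=\eta^2\sqrt\tau,\qquad T\tau=L/T=\sqrt{L\tau}\le\eta^2,\qquad \max(e^{-L/2},ne^{-L})\le\tau .$$
Integrating the Hessian along a segment, (A1) gives
$$|v^\top\{g(\theta,x)-g(\theta',x)\}|\le\|v\|_{A(x)}\|\theta-\theta'\|_{A(x)},\qquad \|v\|_{A(x)}\le B\|v\|.\tag{S1}$$

Fix two neighbors, with common records $x_1,\dots,x_N$, where $N=n-1$, and differing records $x_a,x_b$. Write $l_a,l_b$ for the losses of the latter. From now on $\mathbf w\in(0,\infty)^N$ denotes the weights of the common records, and $R_{\mathbf w}=\sum_{i\le N}w_il(\cdot,x_i)$. Let $\Gamma_a(\mathbf w,s)$ be the value of $\Gamma$, at the minimizer, when $x_a$ is included with weight $s$. Define $\Gamma_b$ likewise, and put $\Gamma_0(\mathbf w)=\Gamma_a(\mathbf w,0)$. The number $n$ in the definition of $\Gamma$ never changes.

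**Lemma S1.** *There are $c_1,C$ with $Cc_1\le1/4$ such that the following holds. If $\Gamma(\mathbf w,\theta)\le3$ for some weighted data set and $0\le u\le c_1$, then each of these operations changes $\Gamma$ by at most $Cu$:*

1. *multiplying each weight by a factor in $[e^{-u},e^u]$;*
2. *adding or removing a record of weight at most $u/\tau$;*
3. *moving $\theta$ by at most $u/B$.*

*Proof.* We claim that $V$ and $H$ change by factors $1+O(u)$ in the semidefinite order, and that $\bar A$ changes by $O(un)$ in operator norm. This is clear for operation 1. In operation 2, each matrix changes by at most $un$ in norm, while $V,H\succeq(n/3K)I$. In operation 3, the change in $H$ lies between $\pm u\bar A$. By (S1), $\|v\|_V$ changes by at most $u\|v\|_{\bar A}\le Cu\|v\|_V$. This proves the claim.

Operation 3 has two further effects. It moves each gradient difference by at most $2Bu$, which changes $\sqrt{nD}/\Delta$ by $O(u)$ since $B/\Delta\le\sqrt K$. It also changes $B\operatorname{dist}(\theta,\Theta^c)\ge1/(3K)$ by at most $u$. ∎

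**Lemma S2.** *For $s\le L$, $\ |\Gamma_a(\mathbf w,s)\wedge2-\Gamma_b(\mathbf w,s)\wedge2|\le CL\tau$.*

*Proof.* By symmetry we may assume $\Gamma_a\le2$. Let $\theta$ minimize $R_{\mathbf w}+sl_a$. By Lemma S1, $R_{\mathbf w}+sl_b$ has Hessian at least $(n/3K)I$ on the ball of radius $c_1/B$ around $\theta$, and this ball lies in $\Theta$. Its gradient at $\theta$ has norm at most $2LB$. It therefore has a unique minimizer, within $CLB/n=CL\tau/B$ of $\theta$. Apply Lemma S1 again. ∎

**Lemma S3.** *Let $\Gamma(\mathbf w,\theta)\le3$ for the common records, and write $g_i=g(\theta,x_i)$. Let $\|z\|\le tB$ with $t\le T$, and put $\zeta=\|z\|_{V^{-1}}$. There is a unique $\lambda\in\mathbb R^d$ such that the numbers $b_i=g_i^\top\lambda$ satisfy*
$$\sum_iw_i(e^{b_i}-1)g_i=-z.\tag{S2}$$
*Moreover, $\zeta\le Ct\sqrt\tau$, $\ \max_i|b_i|\le Ct\tau$, and $\sum_iw_ib_i^2=\zeta^2\{1+O(t\tau)\}$.*

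*Proof.* Equation (S2) is the first-order condition of the strictly convex function
$$\lambda\mapsto\sum_iw_i(e^{b_i}-1-b_i)+z^\top\lambda,$$
which vanishes at 0. Assume $z\ne0$. We have $\|g_i\|_{V^{-1}}\le C\sqrt\tau$ and $\zeta\le Ct\sqrt\tau$. Hence $\|\lambda\|_V\le4\zeta$ implies $|b_i|\le Ct\tau\le1$, and then $e^{b_i}-1-b_i\ge b_i^2/3$. On the ellipsoid $\|\lambda\|_V=4\zeta$ the function is thus at least $16\zeta^2/3-4\zeta^2>0$, so it has a minimizer inside.

Finally, (S2) reads $\tilde V\lambda=-z$, where $\tilde V=\sum_iw_i\{(e^{b_i}-1)/b_i\}g_ig_i^\top$ lies between $(1\pm Ct\tau)V$. Thus $\|\lambda\|_V=\zeta\{1+O(t\tau)\}$. ∎

### S1.2 The Tilting Map

Let $\mathcal G=\{\mathbf w:\Gamma_0(\mathbf w)<1+3\eta\}$. By the implicit function theorem and Lemma S1, $\mathcal G$ is open, and the minimizer $\theta=\theta(\mathbf w)$ of $R_{\mathbf w}$ is $C^1$ on it. On $\mathcal G$, the symbols $g_i,h_i,V,H$ refer to the common records at this minimizer. In particular $\sum_iw_ig_i=0$.

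A *perturbation of size $t$* is a finite combination $\varphi=\sum_j\alpha_jl(\cdot,y_j)$ with $y_j\in\mathcal X$ and $\sum_j|\alpha_j|=t$. The coefficients may be negative. For $t\le T$, apply Lemma S3 with $z=\nabla\varphi(\theta)$ and define
$$\mathbf w'=\Psi_\varphi(\mathbf w)=(w_ie^{b_i})_{i\le N}.$$
By (S2), the same point $\theta$ is a critical point of $R_{\mathbf w'}+\varphi$. Put
$$V'=\sum_iw_i'g_ig_i^\top,\qquad H'=\sum_iw_i'h_i+\nabla^2\varphi(\theta).$$
Both are positive definite, since $T\tau$ is small. Define
$$\Lambda_\varphi=\sum_i\{b_i-w_i(e^{b_i}-1)\}+\log\frac{\det H'}{\det H}-\log\frac{\det V'}{\det V}.$$

**Lemma S4.** *The map $\Psi_\varphi$ is injective on $\mathcal G$, and for every measurable $f\ge0$,*
$$\mathbb E[f(\mathbf w);\,\mathbf w\in\Psi_\varphi(\mathcal G)]=\mathbb E[f(\Psi_\varphi(\mathbf w))\,e^{\Lambda_\varphi};\,\mathcal G].\tag{S3}$$
*In particular,*
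$$\mathbb E[e^{\Lambda_\varphi};\mathcal G]\le1.\tag{S4}$$

*Proof.* **Injectivity.** Suppose that $\mathbf w,\tilde{\mathbf w}\in\mathcal G$ have the same image $\mathbf w'$. Let their minimizers be $\theta,\tilde\theta$, and put $r=\|\theta-\tilde\theta\|$. By Lemma S1, the convex function $R_{\mathbf w'}$ has Hessian at least $(n/3K)I$ within $c_1/B$ of $\theta$. Hence
$$\|\nabla R_{\mathbf w'}(\tilde\theta)-\nabla R_{\mathbf w'}(\theta)\|\ge\frac nC\min(r,1/B),$$
whereas (A1) gives
$$\|\nabla\varphi(\tilde\theta)-\nabla\varphi(\theta)\|\le2TB^2\min(r,1/B).$$
The two left sides are equal, because both points are critical for $R_{\mathbf w'}+\varphi$. Since $TB^2/n=T\tau$ is small, $r=0$. Both weight vectors now have the form $(w_i'e^{g_i^\top\lambda})_i$, with $\lambda$ a critical point of the strictly convex function $\sum_iw_i'e^{g_i^\top\lambda}$. So they coincide.

**Jacobian.** The map is $C^1$ by the implicit function theorem. Use the coordinates $u=\log\mathbf w$ and $u'=\log\mathbf w'$, and let $J=\partial u'/\partial u$. Let $G$ have rows $g_i^\top$, and let $W,W'$ be the diagonal weight matrices. Differentiating $u'=u+G\lambda$ and the two first-order conditions gives
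$$du'=du+Y\,d\theta+G\,d\lambda,\qquad G^\top W\,du=-H\,d\theta,\qquad G^\top W'\,du'=-H'\,d\theta,$$
where $Y$ has rows $\lambda^\top h_i$. Let the columns of $U$ be an orthonormal basis of $\ker G^\top$. Then
$$\begin{pmatrix}U^\top\\G^\top W'\end{pmatrix}J=\begin{pmatrix}I&-U^\top YH^{-1}\\0&H'H^{-1}\end{pmatrix}\begin{pmatrix}U^\top\\G^\top W\end{pmatrix}.$$
Multiplying each of the two stacked matrices on the right by $(U\ \ G)$ makes it block triangular, with determinant $\det V'$ and $\det V$ respectively. Therefore
$$\det J=\frac{\det H'\,\det V}{\det H\,\det V'}.$$
The density of $u$ is $\exp\sum_i(u_i-e^{u_i})$, so (S3) is the change-of-variables formula. ∎

We next expand $\Lambda_\varphi$. Put $p_i=w_i\operatorname{Tr}(H^{-1}h_i)$ and $q_i=w_i\|g_i\|^2_{V^{-1}}$. Both lie in $[0,C\tau w_i]$. Define
$$\xi=V^{-1}\sum_i(1+p_i-q_i)g_i,\qquad S_\varphi=-\xi^\top\nabla\varphi(\theta)+\operatorname{Tr}\{H^{-1}\nabla^2\varphi(\theta)\}.$$
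Let $M$ be the maximum of $|\xi^\top g(\theta,x)|$ over the $n+1$ records $x_1,\dots,x_N,x_a,x_b$. Neither $\xi$ nor $M$ depends on $\varphi$, and $S_\varphi$ is linear in $\varphi$.

**Lemma S5.** *On $\mathcal G$, for a perturbation of size $t\le T$ and $\zeta=\|\nabla\varphi(\theta)\|_{V^{-1}}$,*
$$|\Lambda_\varphi-S_\varphi+\zeta^2/2|\le C\{(M+t\tau)\zeta^2+t^2\tau^2\}.\tag{S5}$$
*Consequently,*
$$|\Lambda_\varphi+\xi^\top\nabla\varphi(\theta)|\le CL(1+M).\tag{S6}$$

*Proof.* Let $r_i=e^{b_i}-1-b_i\ge0$. Lemma S3 gives $\sum_iw_ir_i=\frac12\zeta^2\{1+O(t\tau)\}$. Since $\sum_iw_ib_i=0$, the first sum in $\Lambda_\varphi$ equals $\sum_ib_i-\sum_iw_ir_i$.

The matrices $P_i=w_iH^{-1/2}h_iH^{-1/2}$ are positive semidefinite, sum to $I$, and have traces $p_i$. For real $a_i$, therefore,
$$\Big\|\sum_ia_iP_i\Big\|_F^2\le\sum_{i,j}\frac{a_i^2+a_j^2}{2}\operatorname{Tr}(P_iP_j)=\sum_ia_i^2p_i .$$
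Write $H^{-1/2}H'H^{-1/2}=I+E$, so that
$$E=\sum_i(e^{b_i}-1)P_i+H^{-1/2}\nabla^2\varphi\,H^{-1/2}.$$
Then $\|E\|_F\le C\sqrt\tau\,\zeta+Ct\tau\le Ct\tau\le1/2$. Also $\sum_ip_ir_i\le Ct^2\tau^2$. Since $\log\det(I+E)=\operatorname{Tr}E+O(\|E\|_F^2)$, we get
$$\log\frac{\det H'}{\det H}=\sum_ip_ib_i+\operatorname{Tr}(H^{-1}\nabla^2\varphi)+O(t^2\tau^2).$$
The same argument gives $\log(\det V'/\det V)=\sum_iq_ib_i+O(t^2\tau^2)$.

The terms linear in $b$ add up to $\xi^\top V\lambda$, and (S2) says $V\lambda=-\nabla\varphi-\sum_iw_ir_ig_i$. Hence
$$\Lambda_\varphi=S_\varphi-\sum_iw_ir_i(1+\xi^\top g_i)+O(t^2\tau^2),$$
which proves (S5). For (S6), use $\zeta^2\le CT^2\tau=CL$ and $|\operatorname{Tr}(H^{-1}\nabla^2\varphi)|\le CT\tau$. ∎

### S1.3 Bounding the Score

We do not estimate $\xi$ directly, since that would cost a power of $d$. The next lemma uses the mass bound (S4) instead.

**Lemma S6.** *Let $\mathcal G'=\mathcal G\cap\{M\le C_0\sqrt{L\tau}\}$, where $C_0$ is large enough in terms of $K$.*

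*(i) If $\varphi=sl_a$ or $\varphi=sl_b$ with $0\le s\le L$, then $\mathbb E[e^{\Lambda_\varphi};\mathcal G\setminus\mathcal G']\le2(n+1)e^{-L}$.*

*(ii) Let $S=S_{l_a-l_b}$ and $q=P(\mathbf w\notin\mathcal G')$. Then $\mathbb E[S^2;\mathcal G']\le\kappa(1+C\eta+C\sqrt q)$.*

*Proof.* (i) Cover $\mathcal G\setminus\mathcal G'$ by the $2(n+1)$ events on which $M=-\sigma\,\xi^\top g(\theta,x)$, for a given sign $\sigma$ and record $x$. On such an event take $\psi=\sigma Tl(\cdot,x)$. By (S6) and the smallness of $L/T$,
$$\Lambda_\psi-\Lambda_\varphi\ge(T-L)M-CL(1+M)\ge TM/2-CL\ge(C_0/2-C)L\ge L.$$
By (S4) for $\psi$, the event contributes at most $e^{-L}$.

(ii) Take $\varphi=s(l_a-l_b)$ with $|s|\le T/2$. On $\mathcal G'$, the first entry of $\Gamma$ gives $\zeta^2\le s^2\kappa(1+3\eta)$. Then (S5) gives $\Lambda_\varphi\ge sS-s^2\kappa'/2$, where $\kappa'=(1+C\eta)\kappa$. Applying (S4) with $s$ and $-s$ yields
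$$1-q+\tfrac12s^2\,\mathbb E[S^2;\mathcal G']\le\mathbb E[\cosh(sS);\mathcal G']\le e^{s^2\kappa'/2}.$$
If $s^2\kappa'\le1$, it follows that
$$\mathbb E[S^2;\mathcal G']\le\kappa'+s^2\kappa'^2/2+2q/s^2.$$
Choose $s^2=\sqrt q/(K\kappa')$, which is at most $1/\tau\le T^2/4$. If $q=0$, let $s\to0$. ∎

### S1.4 One Round

Let $\nu_a$ be the law of one round of Algorithm 1 on the data set containing $x_a$. Its outcome is the fit if accepted, and $\perp$ otherwise. Define $\nu_b$ likewise. Let $\pi$ send $\mathbf w\in\mathcal G'$ to $\theta(\mathbf w)$, and $\perp$ to $\perp$.

**Proposition S1.** *There are equivalent probability measures $Q_a,Q_b$ on $\mathcal G'\cup\{\perp\}$ whose images under $\pi$ are within $Cne^{-L}$ of $\nu_a,\nu_b$ in total variation. The function $Z=\log(dQ_a/dQ_b)$ satisfies*
$$|Z|\le C\sqrt{L\tau},\qquad \mathbb E_{Q_a}Z^2\le\kappa\big\{1+C\sqrt{\eta+Q_a(\perp)}\big\}.$$

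*Proof.* **Accepted fits.** Let $(\mathbf w',s)$ be the weights of the common records and of $x_a$. Suppose $s\le L$ and $\Gamma_a(\mathbf w',s)<1+2\eta$, and let $\theta$ be the minimizer. Apply Lemma S3 at $(\mathbf w',\theta)$ with $z=-sg(\theta,x_a)$. It gives tilted weights $\mathbf w$ with $\sum_iw_ig(\theta,x_i)=0$. Thus $\theta$ minimizes $R_{\mathbf w}$, and Lemma S1 gives
$$\Gamma_0(\mathbf w)<1+2\eta+CL\tau<1+3\eta.$$
By the uniqueness in Lemma S3, $\mathbf w'=\Psi_{sl_a}(\mathbf w)$.

So an accepted round has $s\le L$ and $\mathbf w'\in\Psi_{sl_a}(\mathcal G)$, except with probability $2e^{-L}$. By (S3) and Lemma S6(i), replacing $\mathcal G$ by $\mathcal G'$ loses at most $2(n+1)e^{-L}$ more. For $\mathbf w\in\mathcal G'$, convexity shows that the fit with weights $(\Psi_{sl_a}(\mathbf w),s)$ is $\theta(\mathbf w)$. By (S3), the remaining part of $\nu_a$ on $\Theta$ is the image under $\pi$ of the measure with density
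$$f_a(\mathbf w)=\int_0^Le^{-s+\Lambda_{sl_a}(\mathbf w)}\,\chi\big(\Gamma_a(\Psi_{sl_a}(\mathbf w),s)\big)\,ds$$
with respect to the law of $\mathbf w$ on $\mathcal G'$.

Both $\log\chi$ and $\log(1-\chi)$ are $(L/\eta)$-Lipschitz. By Lemma S1, the argument of $\chi$ above is $\Gamma_0(\mathbf w)+O(L\tau)$, so its effect on $\log\chi$ is $O(L^2\tau/\eta)=O(\eta\sqrt\tau)$. On $\mathcal G'$ we have $|S_{l_a}|\le C\sqrt{L\tau}$, and (S5) gives $\Lambda_{sl_a}=sS_{l_a}+O(L^2\tau)$. Finally,
$$\log\int_0^Le^{-s+sS_{l_a}}ds=S_{l_a}+O(S_{l_a}^2+e^{-L/2}).$$
Together these give
$$\log f_a=\log\chi(\Gamma_0)+S_{l_a}+O(\eta\sqrt\tau).\tag{S7}$$
The same holds for $b$.

**Rejection.** Give $\perp$ the mass
$$f_a(\perp)=\mathbb E[1-\chi(\Gamma_a(\mathbf w,s)\wedge2);\ s\le L]>0.$$
Then $0\le\nu_a(\perp)-f_a(\perp)\le2e^{-L}$. By Lemma S2, $\log\{f_a(\perp)/f_b(\perp)\}=O(\eta\sqrt\tau)$.

**Normalization.** The two measures just defined have total mass in $[1-Cne^{-L},1]$, and their images are dominated by $\nu_a,\nu_b$. Normalize them to get $Q_a,Q_b$. The total variation claim follows, and
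$$Z=S\,\mathbf 1_{\mathcal G'}+O(\eta\sqrt\tau).$$
This bounds $|Z|$. By (S7), the density of $Q_a$ on $\mathcal G'$ is at most $1+C\eta$, so $q\le Q_a(\perp)+C\eta$. Lemma S6(ii), the triangle inequality in $L^2(Q_a)$ and $\tau\le K\kappa$ now give the second-moment bound. ∎

### S1.5 Composition

Algorithm 1 is a function of $m$ independent rounds. By Proposition S1 we may replace the two laws of these rounds by the images of $Q_a^{\otimes m}$ and $Q_b^{\otimes m}$, at a cost of $e^\epsilon\beta$ in $\delta$.

If $Q_a(\perp)\ge2L/m$, then $Q_b(\perp)\ge L/m$. Both outputs are then $\perp$ with probability at least $1-e^{-L}$, and the theorem holds.

Otherwise $m\,\mathbb E_{Q_a}Z^2\le\mu^2$. Let $\bar Z$ be the sum of $m$ independent copies of $Z$ under $Q_a$. Put $\sigma^2=\operatorname{Var}\bar Z\le\mu^2$, and let $\omega=C\sqrt{L\tau}$ bound $|Z|$. Since $\mathbb E e^{-Z}=1$, we have $\mathbb EZ=\frac12\mathbb EZ^2\{1+O(\omega)\}$. Hence $\mathbb E\bar Z=\frac12\sigma^2\{1+O(\omega)\}$. Moreover,
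$$\sup_E\{Q_a^{\otimes m}(E)-e^\epsilon Q_b^{\otimes m}(E)\}=\mathbb E(1-e^{\epsilon-\bar Z})_+ .\tag{S8}$$

For (i), we use the $L^1$ Berry–Esseen theorem (Chen et al. 2011, Chapter 4). It states that a sum of independent centered variables with total variance one is within the sum of their third absolute moments of $N(0,1)$, in the Wasserstein distance $W_1$. Here it gives $W_1(\bar Z,N(\mathbb E\bar Z,\sigma^2))\le2\omega$. The integrand in (S8) is 1-Lipschitz in $\bar Z$, and its mean under $N(\sigma^2/2,\sigma^2)$ is $\delta_\sigma(\epsilon)\le\delta_\mu(\epsilon)$. Thus (S8) is at most $\delta_\mu(\epsilon)+C(1+\mu^2)\omega$.

For (ii), enlarge the constant in $\mu$ so that $\mathbb E\bar Z\le\mu^2/2$. By Bernstein's inequality,
$$P\big(\bar Z>\mu^2/2+\mu\sqrt{2\log(1/\delta)}+2\omega\log(1/\delta)\big)\le\delta .$$
Since $\omega\log(1/\delta)\le\omega L\le C\eta^2$ and (S8) is at most $P(\bar Z>\epsilon)$, the proof is complete. ∎

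## S2 Proofs for Sections 3 and 4

Constants now depend on $K_0$ and the fixed budget.

### S2.1 Typical Weights

Let $\rho_n=C_1(d\log^3n/n)^{1/2}$ with $C_1$ large, and let $\mathcal N_n=\{\|\theta-\theta_\infty\|\le\rho_n\}$. Let $\mathcal W(\mathbf X)$ be the set of $\mathbf w\in(0,\infty)^n$ for which the minimizer exists and lies in $\mathcal N_n$, $\|\bar A\|\le Cn$, and
$$\sup_{\theta\in\mathcal N_n}\big\{\|H/n-H_\infty\|+\|V/n-\Sigma_\infty\|\big\}\le C\rho_n .$$

**Lemma S7.** *Under (A1–4), $P(\mathbf w\notin\mathcal W(\mathbf X))=O(n^{-5})$.*

*Proof.* Truncating the weights at $6\log n$ changes them with probability at most $n^{-5}$, and it changes their mean by $n^{-6}$. Fix $\theta\in\mathcal N$ and a unit vector $v$. By (A3), each of $v^\top g$, $(v^\top g)^2$, $v^\top hv$ and $v^\top Av$ has bounded sub-exponential norm. By Bernstein's inequality, its truncated weighted average deviates from the mean by more than $u\le1$ with probability at most $2\exp(-cnu^2/\log^2n)$.

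Take $u=C(d\log^3n/n)^{1/2}$, and a union bound over a $1/4$-net of the sphere and an $n^{-2}$-net of $\mathcal N$. By (A1), the discretization in $\theta$ costs $O(B^3n^{-2}\log n)=o(u)$. So the weighted averages of $g$, $gg^\top$, $h$ and $A$ are within $O(u)$ of their population values, uniformly on $\mathcal N$.

The population values of $h$ and $gg^\top$ are $C$-Lipschitz in $\theta$, the first by (A2) and the second by (S1) and (A3). Hence the weighted risk is $n/(2K_0)$-strongly convex on a ball of constant radius around $\theta_\infty$, and its gradient at $\theta_\infty$ is $O(nu)$. Its minimizer therefore lies in $\mathcal N_n$, and the remaining claims follow. ∎

### S2.2 Achievability in Theorem 3.1

Let
$$\Delta_+=\sup_{\theta\in\mathcal N_n}\ \sup_{x,x'}\|g(\theta,x)-g(\theta,x')\|_{\Sigma_\infty^{-1}}.$$
For independent $X,X'\sim F$,
$$\mathbb E\|g(\theta_\infty,X)-g(\theta_\infty,X')\|^2_{\Sigma_\infty^{-1}}=2d.\tag{S9}$$
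Hence $2d\le\Delta_+^2\le4K_0^2d$. In case (a), $\Delta_+\to\Delta_F$ by (S1). Since draws can be discarded, it suffices to release $m=\lfloor(1-\gamma)\mu_\star^2n/\Delta_+^2\rfloor$ draws for each fixed $\gamma\in(0,1)$.

Run Algorithm 1 with $\Delta^2=(1+\gamma)\Delta_+^2$, $L=5\log n$ and a large constant $K$. By (A4), $\Delta^2\ge B^2/K$, and $\eta$, $L/m$ and $\beta$ tend to zero. Thus $\mu^2\to(1-\gamma^2)\mu_\star^2$, and Theorem 2.1(i) gives $(\epsilon,\delta)$-DP for large $n$. Also $\Gamma\le1$ on $\mathcal W(\mathbf X)$ for large $n$. The output therefore consists of the $m$ exact draws, except with probability $m\{e^{-L}+O(n^{-5})\}=O(n^{-4})$. ∎

### S2.3 The Converse in Theorem 3.1

**A typical pair of neighbors.** Fix a small $\gamma>0$. Put $\Delta_-=(1-\gamma)\Delta_F$ in case (a), and $\Delta_-^2=(2-\gamma)d$ in case (b). In both cases $B=O(\Delta_-)$ and $\Delta_-^2=o(n)$. Write $u=g(\theta_\infty,X_1)-g(\theta_\infty,X_1')$.

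Under $F\otimes F$, the event $\|u\|_{\Sigma_\infty^{-1}}\ge\Delta_-$ has probability bounded away from zero. In case (a) this is the assumption on the essential supremum. In case (b) it follows from (S9) and the bound $\|u\|^2_{\Sigma_\infty^{-1}}\le4K_0^2d$.

Draw $(X_1,X_1')$ conditionally on this event, and append common records $X_2,\dots,X_n$ drawn independently from $F$. Each of the resulting neighbors $\mathbf X,\mathbf X'$ has a law bounded by a constant multiple of $F^n$. So events of vanishing probability under $F^n$ have vanishing probability for both. Define
$$a=\frac{\Sigma_\infty^{-1}u}{\|u\|_{\Sigma_\infty^{-1}}},\qquad Y(\theta)=\sqrt n\,a^\top H_\infty\theta,\qquad \mathcal W=\mathcal W(\mathbf X)\cap\mathcal W(\mathbf X').$$
Then $\|a\|_{\Sigma_\infty}=1$ and $a^\top u\ge\Delta_-$.

**The shift.** For $\mathbf w\in\mathcal W$, let $\theta,\theta'$ be the fits on $\mathbf X,\mathbf X'$. The first-order conditions give
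$$\theta'-\theta=w_1\bar H^{-1}\{g(\theta,X_1)-g(\theta,X_1')\},$$
where $\bar H=n\{H_\infty+O(\rho_n)\}$ is the Hessian for $\mathbf X'$ averaged over the segment. Therefore
$$Y(\theta')-Y(\theta)\ge n^{-1/2}w_1\{\Delta_--Ce(\mathbf w)\},\tag{S10}$$
where
$$e(\mathbf w)=\rho_nB+\sum_{x\in\{X_1,X_1'\}}\|g(\theta,x)-g(\theta_\infty,x)\|\le5B .$$
By (S1) and $\|\theta-\theta'\|\le Cw_1B/n$,
$$e(\mathbf w)/B\le\rho_n+\|\theta-\theta_\infty\|_{A(X_1)}+\|\theta'-\theta_\infty\|_{A(X_1')}+Cw_1\tau .$$
Under $F^n$, exchangeability gives
$$\mathbb E\big[w_1\|\theta-\theta_\infty\|^2_{A(X_1)};\mathcal W(\mathbf X)\big]=n^{-1}\mathbb E\big[\|\theta-\theta_\infty\|^2_{\bar A};\mathcal W(\mathbf X)\big]\le C\rho_n^2 .$$
The same holds for $\mathbf X'$. So $\mathbf 1_{\mathcal W}\,e(\mathbf w)/B$ is bounded and tends to zero in probability.

By Markov's inequality and Lemma S7, with probability tending to one the pair $(\mathbf X,\mathbf X')$ satisfies
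$$P_{\mathbf w}(\mathcal W^c)\le n^{-3},\qquad \mathbb E_{\mathbf w}[w_1e(\mathbf w);\mathcal W]=o(\Delta_-).\tag{S11}$$

**The spread.** Fix such a pair. For $\mathbf w,\tilde{\mathbf w}\in\mathcal W$ with fits $\theta,\tilde\theta$ on $\mathbf X$, the first-order conditions give
$$Y(\tilde\theta)-Y(\theta)=-n^{-1/2}\sum_i(\tilde w_i-w_i)\,\tilde a^\top g(\theta,X_i),\qquad \|\tilde a-a\|\le C\rho_n .$$
Factor $\tilde w_i-w_i=(\sqrt{\tilde w_i}-\sqrt{w_i})(\sqrt{\tilde w_i}+\sqrt{w_i})$. The Cauchy–Schwarz inequality and the bound on $V$ for both weight vectors give
$$|Y(\tilde\theta)-Y(\theta)|\le\{2+o(1)\}\,\|\sqrt{\tilde{\mathbf w}}-\sqrt{\mathbf w}\|.$$
Extend $Y(\theta^\star(\mathbf w))$ from $\mathcal W$ to a function $y$ of all weight vectors, with the same Lipschitz constant in $\sqrt{\mathbf w}$.

Represent $w_i=\|G_i\|^2/2$ with independent $G_i\sim N(0,I_2)$. As a function of $(G_i)$, $y$ is even and $\{\sqrt2+o(1)\}$-Lipschitz. An even function has no Hermite component of degree one, so
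$$\operatorname{Var}y\le\tfrac12\mathbb E\|\nabla y\|^2\le1+o(1).\tag{S12}$$
By Gaussian concentration, $\mathbb E|y-\mathbb Ey|^3=O(1)$.

**The test.** Suppose that $m_n$ is releasable and $\limsup m_n\Delta_-^2/n>\mu_\star^2$. Pass to a subsequence and discard draws, so that $m\Delta_-^2/n\to\nu^2$ for a finite $\nu>\mu_\star$. Then $m\to\infty$ and $m=O(n)$. Fix a sequence of pairs that satisfy (S11) and on which the total variation error of the mechanism tends to zero for both data sets. Pass to a further subsequence on which $\operatorname{Var}y\to v\in[0,1]$.

Consider the statistic
$$U=m^{-1/2}\sum_{k=1}^m\{Y(\theta_k)-\mathbb Ey\}.$$
Under $\Pi_{\mathbf X}^{\otimes m}$ it converges in law to $N(0,v)$, by Lyapunov's theorem if $v>0$ and by Chebyshev's inequality if $v=0$. Using the same weights on $\mathbf X'$ increases $U$ by at least $\nu-o_P(1)$, by (S10), (S11) and the law of large numbers.

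If $v=0$, the event $\{U>\nu/2\}$ separates the neighbors with probability tending to one, which contradicts $\delta<1$. If $v>0$, privacy gives
$$P(N(\nu,v)>t)\le e^\epsilon P(N(0,v)>t)+\delta\qquad\text{for every }t.$$
Hence $\delta_{\nu/\sqrt v}(\epsilon)\le\delta$, which contradicts $\nu/\sqrt v>\mu_\star$.

Thus every releasable sequence has $\limsup m_n\Delta_-^2/n\le\mu_\star^2$. Letting $\gamma\to0$ proves both converses. ∎

### S2.4 Proof of Corollary 3.1

The moment condition gives $B_n=o(n^{1/p})$ with $P(\max_iB(X_i)\le B_n)\to1$. Replace the loss and $A(x)$ by zero for every record with $B(x)>B_n$. The new loss satisfies (A1) with $B_n$, and with probability tending to one the posterior is unchanged.

Run Algorithm 1 with $\Delta^2=4KB_n^2$ and $L=5\log n$. Then $\eta$, $\mu$ and $\beta$ tend to zero, so the algorithm is $(\epsilon,\delta)$-DP for large $n$.

It remains to show that the check passes. Let $Y_i(\theta)$ be any entry of $g$, $gg^\top$, $h$ or $A$ at $X_i$, so that $|Y_i|\le B(X_i)^2$. By the uniform law of large numbers, $n^{-1}\sum_iY_i$ converges to a continuous limit, uniformly on a closed ball around $\theta_\infty$. With probability tending to one, $\max_i|Y_i|\le B_n^2$ and $\sum_iY_i^2\le CnB_n^2$ throughout that ball. Given such data, Bernstein's inequality yields
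$$P_{\mathbf w}\Big(\Big|\sum_i(w_i-1)Y_i\Big|>\frac{n}{\log n}\Big)\le2\exp\Big(-\frac{cn}{B_n^2\log^2n}\Big).$$
This is smaller than every power of $n$. Take a union bound over an $n^{-2}$-net of the ball and over the $m_n$ rounds. As in Lemma S7, with probability tending to one all fits lie near $\theta_\infty$ and have $\Gamma\le1$, provided $K$ is large. ∎

### S2.5 Proof of Corollary 4.1

Let $\hat\Pi$ be the empirical law of the $m\asymp n$ draws released in Theorem 3.1, and let it be arbitrary on $\perp$. Half-spaces form a Vapnik–Chervonenkis class, so $d_H(\hat\Pi,\Pi_{\mathbf X})=O_P(m^{-1/2})$.

For the lower bound, take the pairs of Section S2.3 with $\Delta_-^2=d$. Let $\psi(t)$ be $t-\mathbb Ey$ clipped to $[-4,4]$. By (S12) and Chebyshev's inequality, the event $\{|y-\mathbb Ey|\le3,\ w_1\ge1\}$ has probability at least $e^{-1}-1/9-o(1)>1/5$. Since $\psi$ is nondecreasing and 1-Lipschitz, (S10) and (S11) give
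$$\mathbb E_{\mathbf w}\psi(Y(\theta'))-\mathbb E_{\mathbf w}\psi(Y(\theta))\ge\frac{\Delta_-}{6\sqrt n}$$
for large $n$. The total variation of $\psi$ is 8, so
$$d_H(\Pi_{\mathbf X},\Pi_{\mathbf X'})\ge\frac{\Delta_-}{48\sqrt n}.$$
A mechanism with error $o_P(n^{-1/2})$ under $F^n$ would have that error on both members of a typical pair. It would then separate two neighbors with probability tending to one, which contradicts $(\epsilon,\delta)$-DP with $\delta<1$. ∎
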